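# One regularizer for every horizon. What the UMD property buys for Unified Mirror Descent.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close Unified Mirror Descent can come to the minimax regret when one regularizer must serve every horizon. For general decision sets, the worst-case loss over horizons $n\le N$ is a factor $\Theta(\sqrt{\log N/\log\log N})$. On the unit ball of a UMD space with minimax regret of order $n^{1/p}$, $1<p<2$, it is $2^{\Theta(\alpha(n))}$, where $\alpha$ is the inverse Ackermann function. Without the UMD property it can exceed $(\log n)^{1-1/p}$.

Meza Lopez [ML, Theorem 6] gives, for a closed convex symmetric bounded subset of a UMD space, a regularizer for which Unified Mirror Descent [JKM20] has regret at most $D/\eta+p^{-1}\eta^{p-1}\sum_t\|\xi_t\|_*^p$ at every horizon. The argument needs the dual space to have martingale type $p$, and the resulting rate may be far from minimax.

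The closest comparison with the minimax regret is [SST11, Theorem 9], which builds on [ST10; Pis75]. If the minimax regret is $O(n^{1/p})$, it provides a regularizer *depending on $n$* with regret $O(n^{1/p}\log^2 n)$. See [RS15] for related martingale bounds. For $p=2$ and finite dimension, [GSJ24] removes the logarithm. The paper [JMPR25] asks whether a fixed regularizer can be optimal at all horizons on $\ell_p$ balls, and rules out separable regularizers that do not depend on the dimension.

Here the regularizer is fixed, as in [ML], and the benchmark is the minimax regret. We prove upper bounds, and converses that hold for arbitrary regularizers.

Several ideas are borrowed. The passage from martingale inequalities to convex functions is Pisier's [Pis75], as adapted in [SST11]. Decoupling is used for online learning in [FRS17]. Tzafriri [Tza79] showed that type $p<2$ for vectors of equal norm does not imply type $p$; our UMD example is a quantitative relative of his. Ackermann growth in Tsirelson-type spaces appears in [Bel84; JN10].

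## 1 Adversarial online learning in Banach spaces

Let $\mathcal X\ne\{0\}$ be a closed convex symmetric bounded subset of a real Banach space $\mathcal B$. In round $t$ the learner selects $x_t\in\mathcal X$, then observes $\xi_t\in\mathcal B^*$ and loses $\langle\xi_t,x_t\rangle$. As in [ML], the whole loss is observed. Convex losses reduce to this case through subgradients.

Write $|\theta|=\sup_{x\in\mathcal X}\langle\theta,x\rangle$. The regret and the minimax regret are

$$R_n=\sum_{t\le n}\langle\xi_t,x_t\rangle+\Big|\sum_{t\le n}\xi_t\Big|,\qquad \mathcal V_n=\inf_{\text{algorithms}}\ \sup_{\|\xi_t\|_*\le1}R_n .$$

We call $\mathcal X$ *learnable* if $\mathcal V_n=o(n)$. Throughout, $1<p<2$ and $1/p+1/q=1$.

## 2 Preliminaries

### 2.1 Martingales

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A *tree* is a finite sequence of *steps* $d_t=d_t(\epsilon_1,\dots,\epsilon_{t-1})\in\mathcal B^*$. We write $M=\sum_t\epsilon_td_t$.

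Let $W_n$ be the supremum of $\mathbb E|M|$ over trees with $n$ steps of norm at most one. By [SST11, Section 4],

$$W_n\le\mathcal V_n\le2W_n .$$

The bound $\mathbb E|M|\le\mathcal V_n$ also holds if the tree has additional zero steps. Indeed, the adversary can play the nonzero vectors $\epsilon_td_t$, against which every learner has expected loss zero.

Given a tree, repeat each step $k$ times with fresh signs and branch on the sign of their sum, breaking ties by the first sign. Given the branching signs, the new sum has mean $\mathbb E|\epsilon_1+\dots+\epsilon_k|\cdot M$. The inequalities of Jensen and Khintchine give $W_{km}\ge\sqrt{k/2}\,W_m$. Hence

$$\mathcal V_m\sqrt{n/m}\le4\mathcal V_n\qquad(m\le n).\tag{1}$$

For $1\le s\le2$, the scalar inequality $|a+b|^s+|a-b|^s\le2|a|^s+2|b|^s$ gives, for trees in $\ell_s$,

$$\mathbb E\|M\|_s^s\le\sum_t\mathbb E\|d_t\|_s^s.\tag{2}$$

**Definition 1.** A nondecreasing $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ is *admissible* if every tree satisfies $\mathbb E|M|\le1+\mathbb E\sum_t\psi(\|d_t\|_*)$.

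**Lemma 1.**

(i) *The function $\psi^{(m)}$ equal to $1/m$ on $(0,1/\mathcal V_m]$, and to $\infty$ beyond, is admissible.*

(ii) *Suppose $\mathbb E|M|^p\le\tau^p\,\mathbb E\sum_t\|d_t\|_*^p$ for all trees with at most $m$ nonzero steps on each path. Then $\psi(s)=(\tau s)^p+1/m$, $s>0$, is admissible.*

*Proof.* In (i) we may assume that all steps have norm at most $1/\mathcal V_m$. Cut each path into consecutive blocks of $m$ nonzero steps, the last possibly shorter. A path with $\nu$ nonzero steps has at most $1+\nu/m$ blocks.

Given the signs preceding it, a block is a tree. The conditional expectation of $|\cdot|$ of its sum is at most $1$ in (i). In (ii) it is at most $1+\tau^p\,\mathbb E\sum_{t\in\text{block}}\|d_t\|_*^p$, since $z\le1+z^p$. Sum over the blocks. ∎

### 2.2 Unconditional Martingale Difference spaces

A space $E$ is UMD if for $1<s<\infty$ there is $\beta_s$ such that changing the signs of the differences of an $E$-valued martingale increases its $L_s$ norm by a factor at most $\beta_s$. Averaging over independent signs $\epsilon'_t$ gives, for trees in $E$,

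$$\mathbb E\|M\|^s\le\beta_s^s\,\mathbb E\,\mathbb E'\Big\|\sum_t\epsilon_t'd_t\Big\|^s.\tag{3}$$

We use the following facts from [HvNVW16].

- The spaces $\ell_s$, $1<s<\infty$, are UMD, and UMD spaces are reflexive.
- The UMD property passes to duals, closed subspaces, quotients and finite direct sums, and from $E$ to $\ell_2(E)$.
- In any Banach space, the $L_1$ and $L_2$ norms of a Rademacher sum agree up to an absolute constant (Kahane's inequality).

### 2.3 The inverse Ackermann function

Put $A_0(a)=a+1$, and let $A_{k+1}(a)$ be the result of applying $A_k$ to $a$ a total of $a$ times. Set $N_k=A_k(2)$, so that $N_0,N_1,N_2,N_3=3,4,8,2048$. We have $N_{k+1}=A_k(N_k)$, which is at least $2^{N_k}$ for $k\ge2$. Define

$$\alpha(n)=\min\{k:N_k\ge n\}.$$

## 3 Unified Mirror Descent

A *regularizer* is a lower semicontinuous convex function $h$ with $\operatorname{cl}\operatorname{dom}h=\mathcal X$, such that each $\langle\theta,\cdot\rangle-h$ has a unique maximizer. We denote the maximum by $h^*(\theta)$ and the maximizer by $\nabla h^*(\theta)$.

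**Definition 2** ([JKM20; ML])**.** A $\mathrm{UMD}(h,\eta\xi)$ sequence satisfies $\theta_1=0$, $x_t=\nabla h^*(\theta_t)$, and

$$\langle\theta_{t+1}-\theta_t+\eta\xi_t,\ x-x_{t+1}\rangle\ge0\qquad(x\in\mathcal X).$$

A different $\theta_1$ can be absorbed into $h$. *Dual averaging* is the choice $\theta_{t+1}=\theta_t-\eta\xi_t$.

**Definition 3.** Let $\mathcal U_n(h)=\inf_{\eta>0}\sup R_n$, where the supremum is over all losses with $\|\xi_t\|_*\le1$ and all $\mathrm{UMD}(h,\eta\xi)$ sequences.

Thus the step size may depend on $n$, while $h$ may not. Clearly $\mathcal U_n(h)\ge\mathcal V_n$.

## 4 Main results

The first theorem assumes nothing about $\mathcal B$ or about the shape of the minimax rate.

**Theorem 2.** *Let $\mathcal X$ be learnable, and let $w_1\ge w_2\ge\dots\ge0$ have sum at most $1/2$. There is a regularizer $h$ such that*

$$\mathcal U_n(h)\le20\,w_i^{-1/2}\,\mathcal V_n\qquad\text{whenever } i!\le n<(i+1)! .$$

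We may take equal weights on an initial segment, or $w_i$ proportional to $i^{-1}\log^{-1-2\varepsilon}(i+1)$.

**Corollary 3.** *Let $\mathcal X$ be learnable. For each $N\ge16$, some regularizer satisfies*

$$\mathcal U_n(h)\le C\sqrt{\log N/\log\log N}\;\mathcal V_n\qquad\text{for all }n\le N,$$

*with $C$ absolute. For each $\varepsilon>0$, some regularizer satisfies $\mathcal U_n(h)\le C_\varepsilon\sqrt{\log n}\,(\log\log n)^\varepsilon\,\mathcal V_n$ for all $n\ge16$.*

The next theorem replaces martingale type $p$ by the condition that is necessary for *any* algorithm to have regret $O(n^{1/p})$.

**Theorem 4.** *Suppose $\mathcal V_n\le An^{1/p}$ for all $n$.*

(i) *If $\mathcal X$ is the unit ball of a UMD space, there are a regularizer $h$ and a constant $C$ such that, for all $n$, all $\eta>0$ and all losses, every $\mathrm{UMD}(h,\eta\xi)$ sequence satisfies*

$$R_n\le\frac2\eta+C^{\alpha(n)+1}\,\eta^{p-1}\sum_{t\le n}\|\xi_t\|_*^p .$$

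*In particular $\mathcal U_n(h)\le2^{O(\alpha(n))}n^{1/p}$.*

(ii) *For arbitrary $\mathcal X$ and any nondecreasing $f\ge1$ with $\sum_{k\ge0}f(2^k)^{-q}<\infty$, some regularizer has $\mathcal U_n(h)=O(f(n)\,n^{1/p})$.*

These bounds have matching converses, which concern the actual regret.

**Theorem 5.**

(i) *There is $c>0$ such that, for every large $N$, some finite-dimensional $\mathcal X\subset\ell_4$ has the following property. Every regularizer has $\mathcal U_n(h)\ge c\sqrt{\log N/\log\log N}\,\mathcal V_n$ for some $n\le N$.*

(ii) *The unit ball of some UMD space has $\mathcal V_n\asymp n^{1/p}$, while every regularizer has $\mathcal U_n(h)\ge2^{\alpha(n)}n^{1/p}/84$ for infinitely many $n$.*

(iii) *The unit ball of some reflexive space has $\mathcal V_n\asymp n^{1/p}$, while no regularizer has $\mathcal U_n(h)=O(f(n)\,n^{1/p})$ for a nondecreasing $f\ge1$ with $\sum_kf(2^k)^{-q}=\infty$.*

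Part (iii) excludes $f(n)=(1+\log n)^{1/q}$. Hence the UMD hypothesis in Theorem 4(i) cannot be dropped.

### 4.1 Proofs of the upper bounds

**Proposition 6.** *Let $\mathcal X$ be learnable, let $\psi_i$ be admissible, and let $w_i>0$ have sum at most $1/2$. There is a regularizer $h$ such that every $\mathrm{UMD}(h,\eta\xi)$ sequence satisfies, for all $i$ and all integers $r\ge1$,*

$$R_n\le\frac1\eta+\frac{2r^2w_i}{\eta}\sum_{t\le n}\psi_i\Big(\frac{\eta\|\xi_t\|_*}{rw_i}\Big).\tag{4}$$

*Proof.* For an admissible $\psi$, put

$$\varphi(\theta)=\sup_{\text{trees}}\mathbb E\Big[|\theta+M|-\sum_t\psi(\|d_t\|_*)\Big].$$

Then $|\theta|\le\varphi(\theta)\le|\theta|+1$. Joining two trees below a first step $u$ gives

$$\varphi(\theta+u)+\varphi(\theta-u)-2\varphi(\theta)\le2\psi(\|u\|_*).$$

Apply this with step $u/r$ at the points $\theta+ju/r$, $-r<j<r$, and sum with weights $r-|j|$. The same left side is then at most $2r^2\psi(\|u\|_*/r)$.

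The function $g(x)=1+\sup_\theta(\langle\theta,x\rangle-\varphi(\theta))$ is convex and lower semicontinuous, and maps $\mathcal X$ into $[0,1]$. Test $g(x)$ at $\theta+u$ and $g(y)$ at $\theta-u$, and take suprema over $\theta$ and $\|u\|_*\le s$. This gives

$$g(x)+g(y)-2g\Big(\frac{x+y}2\Big)\ge s\|x-y\|-2r^2\psi(s/r).\tag{5}$$

Let $g_i$ and $g^{(m)}$ correspond to $\psi_i$ and $\psi^{(m)}$. Define

$$h=\sum_iw_ig_i+\sum_{m\ge1}2^{-m-1}g^{(m)}$$

on $\mathcal X$, and $h=\infty$ elsewhere. Then $0\le h\le1$ on $\mathcal X$.

For $g^{(m)}$, the left side of (5) is at least $\|x-y\|/\mathcal V_m-2/m$. Since $\mathcal V_m=o(m)$, the function $h$ is uniformly convex. Maximizing sequences of $\langle\theta,\cdot\rangle-h$ are therefore Cauchy, and $h$ is a regularizer.

Write $D_t(x)=h(x)-h(x_t)-\langle\theta_t,x-x_t\rangle\ge0$. Definition 2 gives

$$\eta\langle\xi_t,x_{t+1}-x\rangle\le\langle\theta_{t+1}-\theta_t,x-x_{t+1}\rangle=D_t(x)-D_{t+1}(x)-D_t(x_{t+1}).$$

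Since $D_t$ is nonnegative at the midpoint of $x_t$ and $x_{t+1}$,

$$D_t(x_{t+1})\ge h(x_t)+h(x_{t+1})-2h\Big(\frac{x_t+x_{t+1}}2\Big).$$

By (5) for $g_i$, with $s=\eta\|\xi_t\|_*/w_i$,

$$\eta\langle\xi_t,x_t-x_{t+1}\rangle-D_t(x_{t+1})\le2r^2w_i\psi_i(s/r).$$

Add this to the inequality from Definition 2, sum over $t$, and use $D_1\le1$. ∎

**Remark 1.** If $\mathcal B^*$ has martingale type $p$, a multiple of $s^p$ is admissible, and (4) recovers [ML, Theorem 6] up to constants. This function can be added to any of the families below at the cost of halving the weights.

When $\psi_i=\psi^{(m)}$, the choice $\eta=rw_i/\mathcal V_m$ in (4) gives

$$\mathcal U_n(h)\le\mathcal V_m\Big(\frac1{rw_i}+\frac{2nr}m\Big).\tag{6}$$

*Proof of Theorem 2.* Use $\psi_i=\psi^{(i!)}$ for the indices with $w_i>0$. Let $m=i!\le n<(i+1)!$. Since $w_i\le1/(2i)\le1/(i+1)$, we have $m/(nw_i)\ge1$. Take $r=\lceil\sqrt{m/(nw_i)}\rceil$. Then (6) and (1) give

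$$\mathcal U_n(h)\le5\mathcal V_m\sqrt{n/(mw_i)}\le20\,w_i^{-1/2}\mathcal V_n.\qquad∎$$

*Proof of Theorem 4(ii).* Let $S=\sum_kf(2^k)^{-q}$. Use $\psi^{(2^k)}$ with weight $w_k=f(2^k)^{-q}/(2S)$. Given $n$, put $w=f(n)^{-q}/(2S)\le1/2$.

If $nw\ge1$, choose $m=2^k\in(nw/2,nw]$. Then $w_k\ge w$, and (6) with $r=1$ gives $\mathcal U_n(h)\le5An^{1/p}w^{-1/q}$. If $nw<1$, the same bound follows from $R_n\le2n\mathcal V_1\le2An$. ∎

Part (i) rests on the following estimate.

**Lemma 7.** *Suppose a Banach space satisfies $\mathbb E\|\sum_{t\le m}\epsilon_ty_t\|\le Am^{1/p}\max_t\|y_t\|$ for all $m$ and all vectors $y_t$. There is $C=C(A,p)$ such that any family of at most $N_k$ vectors satisfies*

$$\Big\|\sum_t\epsilon_ty_t\Big\|_{L_2}^p\le C^{k+1}\sum_t\|y_t\|^p.$$

*Proof.* If $\sum_{t\le m}\|y_t\|^2\le m$, at most $4^{-j}m$ vectors have norm in $(2^j,2^{j+1}]$, for $j\ge0$. Apply the hypothesis and Kahane's inequality to each of these classes, and to the vectors of norm at most one. The bounds are summable because $p<2$. By homogeneity, for some $A'\ge1$ and all vectors,

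$$\Big\|\sum_{t\le m}\epsilon_ty_t\Big\|_{L_2}\le A'm^{1/p-1/2}\Big(\sum_{t\le m}\|y_t\|^2\Big)^{1/2}.\tag{7}$$

Fix the family. Call $\|y_t\|^p$ the *mass* of $t$, and let $\mu(S)$ be the total mass of an index set $S$. Put $F(S)=\|\sum_{t\in S}\epsilon_ty_t\|_{L_2}^p$ and $Q=(A')^p$.

Sums over disjoint sets are independent and symmetric. Multiplying them by fresh signs and applying (7) conditionally gives, for disjoint $S_1,\dots,S_m$,

$$F(S_1\cup\dots\cup S_m)\le Qm\max_iF(S_i).\tag{8}$$

In particular $F(S)\le2Q\mu(S)$ if the masses in $S$ are within a factor two of each other.

*Claim.* If $a\ge\max(2k,1)$ is an integer and all masses in $S$ lie in $(2^{-A_k(a)},2^{-a}]$, then

$$F(S)\le(4Q)^{k+1}\big(\mu(S)+a^k2^{-a}\big).$$

We have just proved the case $k=0$. To pass from $k$ to $k+1$, let $a_0=a$ and $a_{j+1}=A_k(a_j)$. Divide $S$ into the $a$ classes with masses in $(2^{-a_{j+1}},2^{-a_j}]$, $0\le j<a$.

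Put $\gamma=a^k2^{-a}$. Every mass is at most $\gamma$. Also $a_j^k2^{-a_j}\le\gamma$, because $x^k2^{-x}$ decreases for $x\ge2k$.

Within each class, start from singletons and keep merging two pieces of mass at most $\gamma/2$. We end with at most $2\mu(S)/\gamma+a$ pieces in total, each of mass at most $\gamma$. By induction each piece has $F\le2\gamma(4Q)^{k+1}$. Now (8) gives $F(S)\le(4Q)^{k+2}(\mu(S)+a\gamma)$, which proves the claim.

Normalize the total mass to one and take $a=(k+2)^2$, so that $a^k\le2^a$. Split the indices as follows.

- Masses above $2^{-a}$ form $a$ dyadic classes, each with $F\le2Q$.
- Masses in $(2^{-A_k(a)},2^{-a}]$ form a set with $F\le2(4Q)^{k+1}$.
- The remaining masses are at most $2^{-N_k}\le1/N_k$, and form a set with $F\le Q$ by (8).

A last application of (8) bounds $F$ of the whole family by $2Q(a+2)(4Q)^{k+1}\le C^{k+1}$. ∎

*Proof of Theorem 4(i).* Here $|\cdot|=\|\cdot\|_*$. Since $W_m\le\mathcal V_m$, the UMD space $\mathcal B^*$ satisfies the hypothesis of Lemma 7. By (3) with $s=p$ and Lemma 1(ii), the functions

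$$\psi_k(s)=\beta_p^pC^{k+1}s^p+1/N_k\qquad(s>0,\ k\ge0)$$

are admissible. Apply Proposition 6 with $w_k=2^{-k-2}$. In (4), take $r=1$ and $k=\alpha(n)$. Since $n\le N_k$,

$$R_n\le\frac2\eta+2w_k^{1-p}\beta_p^pC^{k+1}\eta^{p-1}\sum_{t\le n}\|\xi_t\|_*^p.$$

Enlarging $C$ gives the stated inequality. For the last assertion take $\eta=n^{-1/p}$. ∎

### 4.2 Proofs of the converse results

Guarantees for one regularizer at different horizons combine into a single martingale inequality.

**Lemma 8.** *Let $h$ be a regularizer, and consider a tree whose steps vanish outside a fixed set $S$ of times. For $t\in S$, let $n_t\ge8$ be integers and $L_t>\mathcal U_{n_t}(h)$. Suppose $\|d_t\|_*\le1/L_t$, and that all partial sums of $M$ have norm at most $b=\min_{t\in S}n_t/(4L_t)$. Then*

$$\mathbb E|M|\le1+4\sum_{t\in S}1/n_t.$$

*Proof.* Normalize $\min h=0$, so that $h^*(0)=0$ and $h^*\le|\cdot|$. Put

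$$\Delta(\theta,u)=h^*(\theta+u)-h^*(\theta)-\langle u,\nabla h^*(\theta)\rangle\ge0.$$

Dual averaging satisfies the identity

$$\eta R_n=\sum_{t\le n}\Delta(\theta_t,-\eta\xi_t)+\big(|\theta_{n+1}|-h^*(\theta_{n+1})\big),$$

in which every term is nonnegative.

Suppose $\eta$ guarantees regret at most $L$ at horizon $n\ge8$. Let $\|\theta\|_*\le\eta n/4$ and $\|u\|_*\le\eta$. The adversary can reach $\theta$ in $\lceil n/4\rceil$ rounds, and then make at least $n/4$ round trips to $\theta+u$, ending at $\theta$. Hence

$$|\theta|-h^*(\theta)\le\eta L,\qquad\Delta(\theta,u)\le4\eta L/n.\tag{9}$$

Choose such an $\eta_t$ for each pair $(n_t,L_t)$, and let $\lambda=\min_t\eta_tL_t$. If $\|\theta\|_*\le\lambda b$, then (9) applies for every $t\in S$. In particular $|\theta|\le h^*(\theta)+\lambda$.

The function $\Delta(\theta,\cdot)$ is convex and vanishes at $0$. Scaling $u$ by $\lambda/(\eta_tL_t)\le1$ therefore gives $\Delta(\theta,\pm\lambda d_t)\le4\lambda/n_t$.

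Expand $h^*$ along the partial sums of $\lambda M$. The linear terms have mean zero, so $\mathbb Eh^*(\lambda M)\le4\lambda\sum_{t\in S}1/n_t$. Finally, $\lambda\,\mathbb E|M|\le\mathbb Eh^*(\lambda M)+\lambda$. ∎

*Proof of Theorem 5(i).* Let $K$ be the largest integer with $K^{4K+1}\le N$. Then $K\asymp\log N/\log\log N$, and we may assume $K\ge256$.

For $1\le i\le K$, take disjoint coordinate sets $I_i$ of size $m_i=K^{3K+i}$, and put $n_i=Km_i\le N$. Let $\mathcal X\subset\ell_4$ be the product of the cubes of half-width $2^i/\sqrt{m_i}$ on $I_i$. Then

$$|\theta|=\sum_i2^im_i^{-1/2}\|\theta_{I_i}\|_1,\qquad\|\theta_{I_i}\|_1\le\min\big(m_i^{1/2}\|\theta\|_2,\ m_i^{1/4}\|\theta\|_{4/3}\big).$$

By (2) with $s=2$ and $s=4/3$,

$$\mathcal V_{n_i}\le2\sqrt{n_i}\sum_j2^j\min\big(1,(n_i/m_j)^{1/4}\big)\le12\cdot2^i\sqrt{n_i}.$$

Put $\Lambda=\sqrt K/6$, and suppose $\mathcal U_{n_i}(h)<L_i:=\Lambda2^i\sqrt{n_i}$ for every $i$. For each $j\in I_i$ use the step $e_j/L_i$, with horizon $n_i$. All partial sums have $\ell_{4/3}$ norm at most

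$$\sum_im_i^{3/4}/L_i\le K^K/\Lambda\le\min_in_i/(4L_i).$$

Since $\sum_im_i/n_i=1$, Lemma 8 gives $\mathbb E|M|\le5$. But $|M|=\sqrt K/\Lambda=6$ on every path. Thus $\mathcal U_{n_i}(h)\ge\sqrt K\,\mathcal V_{n_i}/72$ for some $i$. ∎

*Proof of Theorem 5(ii).* **The space.** Fix $1<\rho<p$ and put $\delta=1/\rho-1/p$. For each $k$, partition $\{2,3,\dots\}$ into consecutive *$k$-intervals* $[a,A_k(a))$, starting from $a=2$. A $(k+1)$-interval with left endpoint $a$ is a union of $a$ consecutive $k$-intervals.

Let $\mu_0\equiv1$, and let $\mu_{k+1}=\mu_k/a$ on the $(k+1)$-interval with left endpoint $a$. Then $\mu_k$ sums to one on each $k$-interval. Define

$$G_k(y)=\|\mu_k^\delta y\|_\rho,\qquad\|y\|_{(k)}^2=\|y\|_p^2+G_k(y)^2,\qquad\|y\|_E^2=\inf_{y=\sum_ky_k}\ \sum_{k\ge0}4^k\|y_k\|_{(k)}^2,$$

where $\sum_ky_k$ converges in $\ell_p$. The resulting space $E$ is a quotient of a closed subspace of $\ell_2(\ell_p\oplus_2\ell_\rho)$, so it is UMD. Take $\mathcal B=E^*$.

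Changing signs of coordinates preserves $\|\cdot\|_E$, and deleting coordinates does not increase it. Moreover $\|e_j\|_E\le2$ and $\|y\|_p\le2\|y\|_E$. Hence $\mathcal V_n\ge n^{1/p}/4$.

**The minimax rate.** By Hölder's inequality, $G_k(y)\le\|y\|_p$ if $y$ is supported on one $k$-interval. Given $n$, sort the $(k+1)$-intervals $[a,a')$ into three groups.

- An interval with $a'\le n$ contributes at most $(a')^{1/p-1/2}\|y\|_2$ to $G_{k+1}(y)$. These endpoints at least double from one interval to the next.
- At most one interval contains $n$.
- On the others, $\mu_{k+1}\le\mu_k/n$.

It follows that

$$G_{k+1}(y)\le C_pn^{1/p-1/2}\|y\|_2+\|y\|_p+n^{-\delta}G_k(y).$$

Apply this to a Rademacher sum. Using (2) with $s=2,p,\rho$ and the inequalities of Kahane and Hölder, we obtain

$$\Big(\mathbb E\Big\|\sum_{t\le n}\epsilon_ty_t\Big\|_{(k+1)}^2\Big)^{1/2}\le Cn^{1/p-1/2}\Big(\sum_{t\le n}\|y_t\|_{(k)}^2\Big)^{1/2},$$

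with $C$ independent of $k$ and $n$.

Given decompositions $y_t=\sum_ky_{t,k}$, place $\sum_t\epsilon_ty_{t,k}$ at level $k+1$. This proves (7) in $E$ with $A'=2C$. By (3) with $s=2$, we get $\mathcal V_n=O(n^{1/p})$.

**A vector of large norm.** Let $k$ be large, let $J=[N_k,N_{k+1})$ be the second $k$-interval, and put $\mu=\mu_k\mathbf 1_J$. Set $y=\mu^{1/p}$ and $z=\mu^{1/q}$, so that $\langle z,y\rangle=1$.

For every $u$ we have $\langle z,u\rangle\le\|u\|_p$. For $i<k$ we have $\mu_i\ge N_k\mu$. Since $z=\mu^{1-1/\rho}\mu^\delta$, Hölder's inequality gives, for these $i$,

$$\langle z,u\rangle\le\|\mu^\delta u\|_\rho\le N_k^{-\delta}G_i(u)\le2^{-k}G_i(u).$$

For any decomposition $u=\sum_iu_i$, it follows that

$$\langle z,u\rangle\le2^{-k}\sum_{i<k}\|u_i\|_{(i)}+\sum_{i\ge k}\|u_i\|_{(i)}.$$

Cauchy–Schwarz then gives $\langle z,u\rangle\le2^{1-k}\|u\|_E$. Placing $y$ at level $k$ bounds its norm from above, and so

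$$2^{k-1}\le\|y\|_E\le2^{k+1}.$$

**The regret.** For $j\in J$, the integer $n_j=1/\mu(j)$ is a product of $k$ left endpoints, one of which is $N_k$. Thus $N_k\le n_j\le N_{k+1}^k\le N_{k+2}$.

Put $\Lambda=2^k/21$, and suppose $\mathcal U_{n_j}(h)<L_j:=\Lambda n_j^{1/p}$ for every $j\in J$. With steps $e_j/(2L_j)$, the sum $M$ equals $y/(2\Lambda)$ up to signs of coordinates. Its partial sums have norm at most $2^k/\Lambda$. For large $k$ this is at most $N_k^{1/q}/(4\Lambda)\le\min_jn_j/(4L_j)$.

Since $\sum_j1/n_j=1$, Lemma 8 gives $21/4\le\mathbb E\|M\|_E\le5$, a contradiction. So for every large $k$, some $n\in[N_k,N_{k+2}]$ has

$$\mathcal U_n(h)\ge2^kn^{1/p}/21\ge2^{\alpha(n)}n^{1/p}/84.\qquad∎$$

*Proof of Theorem 5(iii).* **The space.** Fix $K$. For $1\le k\le K$, the *blocks of height $k$* are the integer intervals $(j2^k,(j+1)2^k)$, $0\le j<2^{K-k}$. Each $i\in\{1,\dots,2^K-1\}$ is the midpoint of one block, whose height we call $k(i)$. For $0\le j<k$, a block of height $k$ contains $2^j$ indices with $k-k(i)=j$.

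A *path* is a sign sequence $\omega$ of length $2^K-1$. Let $E_K$ be the space of real functions $\theta$ on the prefixes $\omega_{<i}$. For a block $I$ of height $k$ and a prefix $v$ of length $\min I-1$, put

$$\ell_I(\theta,\omega)=\sum_{i\in I}2^{-(k-k(i))/q}\,\omega_i\,\theta(\omega_{<i}),\qquad\sigma_{I,v}(\theta)=\max_{\omega\text{ extending }v}|\ell_I(\theta,\omega)|.$$

Norm $E_K$ by

$$\|\theta\|^2=\|\theta\|_2^2+\sum_{I,v}\sigma_{I,v}(\theta)^2.$$

Coordinate vectors have norm at most $c$, where $c^2=1+\sum_{j\ge0}2^{-2j/q}$. Let $E$ be the $\ell_2$ sum of the spaces $E_K$. It is reflexive, and we take $\mathcal B=E^*$.

**The minimax rate.** We show that trees in $E_K$ with $n=2^l$ steps satisfy

$$\mathbb E\|M\|^2\le C_pn^{1-2/q}\sum_t\mathbb E\|d_t\|^2.\tag{10}$$

This inequality passes to $E$ and gives $\mathcal V_n=O(n^{1/p})$.

First consider the terms of $\ell_I$ with $k-k(i)=j<l$. Their sum is at most $2^{j(1/2-1/q)}$ times the $\ell_2$ norm of $\theta$ on the corresponding prefixes extending $v$. For fixed $j$, these sets of prefixes are disjoint as $(I,v)$ varies. Summing over $j<l$, these terms contribute at most $C_pn^{1/2-1/q}\|\theta\|_2$ to $\|\theta\|$. By (2) with $s=2$, this contribution obeys (10).

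Further terms exist only when $k>l$. They add up to $n^{-1/q}\sum_J\ell_J(\theta,\omega)$, where $J$ ranges over the $n$ sub-blocks of $I$ of height $k-l$. Fix $(I,v)$ and let

$$Y=\max_{\omega\text{ extending }v}\Big|\sum_J\ell_J(M,\omega)\Big|.$$

We claim that

$$\mathbb EY^2\le2n\sum_t\mathbb E\sum_{J,u}\sigma_{J,u}(d_t)^2,\tag{11}$$

where $u$ ranges over the prefixes of length $\min J-1$ extending $v$. Each pair $(J,u)$ arises from at most one pair $(I,v)$, so (11) implies (10).

To prove (11), let $\omega^*$ attain $Y$, with sign $\varsigma$. The value $\ell_J(\theta,\omega)$ depends on $\omega$ only through $z=\omega_{\le\max J}$. Write $\mathbb E_{t-1}$ for expectation given $\epsilon_1,\dots,\epsilon_{t-1}$, and define

$$P_z=\varsigma Y\,\mathbf 1\{\omega^*\text{ extends }z\},\qquad a_t(z)=\mathbb E_{t-1}[\epsilon_tP_z],\qquad b_t(J,u)=\sum_{z\text{ extending }u}|a_t(z)|,$$

where $z$ has length $\max J$. Since $Y^2=\sum_{J,z}P_z\,\ell_J(M,z)$,

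$$\mathbb EY^2=\sum_t\mathbb E\sum_{J,z}a_t(z)\,\ell_J(d_t,z)\le\sum_t\mathbb E\sum_{J,u}b_t(J,u)\,\sigma_{J,u}(d_t).$$

By Cauchy–Schwarz, it suffices to show $\sum_t\mathbb E\sum_{J,u}b_t(J,u)^2\le2n\,\mathbb EY^2$. Expand the squares.

- The variables $\epsilon_ta_t(z)$ are the martingale differences of $P_z$. So the diagonal terms sum to at most $\sum_{J,z}\mathbb EP_z^2=n\,\mathbb EY^2$.
- For the other terms, define a measure on paths by $\pi_t(\omega)=\mathbb E_{t-1}[Y\mathbf 1\{\omega^*=\omega\}]$. Then $|a_t(z)|$ is at most the $\pi_t$-measure of the paths extending $z$. An ordered pair of paths extends distinct $z,z'$ with a common $u$ only if its first disagreement lies in $J$, so the pair is counted at most once. For each $t$ these terms therefore sum to at most $(\mathbb E_{t-1}Y)^2$. Their total expectation is at most $n\,\mathbb EY^2$.

This proves (11), and hence (10).

**A martingale of large norm.** Given $s_0,\dots,s_{K-1}\ge0$, take $d_i=c^{-1}s_je_{\epsilon_{<i}}$ at the $2^j$ times $i$ with $K-k(i)=j$. Then $\|d_i\|\le s_j$. Evaluating $\ell_I$ for the block of height $K$ at $\omega=\epsilon$ gives, on every path,

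$$\|M\|\ge c^{-1}\sum_j2^{j/p}s_j.\tag{12}$$

Using a single $j$ gives $\mathcal V_{2^j}\ge2^{j/p}/c$. Thus $\mathcal V_n\asymp n^{1/p}$.

**The regret.** Suppose $\mathcal U_n(h)<\Lambda f(n)n^{1/p}$ for all $n$, with $\Lambda\ge1$. Put $\gamma_j=f(4^j)^{-q}\le1$. By monotonicity of $f$, we have $\sum_j\gamma_j=\infty$. The sum still diverges if we keep only the $j$ with $\gamma_j\ge2^{-j/2}$.

Let $\Gamma=(24c\Lambda)^q$. Choose a finite set $\mathcal J$ of such indices with $\Gamma\le\sum_{j\in\mathcal J}\gamma_j\le2\Gamma$, and set

$$n_j=\lceil2\Gamma2^j/\gamma_j\rceil,\qquad L_j=\Lambda\gamma_j^{-1/q}n_j^{1/p}.$$

Then $\sum_{j\in\mathcal J}2^j/n_j\le1$ and $n_j/L_j\ge2^{j/q}/\Lambda$. By taking $\min\mathcal J$ large, we also have $8\le n_j\le4^j$ and $n_j/(4L_j)\ge7$. In particular $L_j>\mathcal U_{n_j}(h)$.

Use (12) with $K>\max\mathcal J$, taking $s_j=1/L_j$ on $\mathcal J$ and $s_j=0$ elsewhere. Since $n_j\le4\Gamma2^j/\gamma_j$,

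$$\|M\|\ge\frac{\sum_{j\in\mathcal J}\gamma_j}{c\Lambda(4\Gamma)^{1/p}}\ge6.$$

Stop the tree when its partial sum first has norm at least $6$. The steps have norm at most one, so all partial sums of the stopped tree have norm at most $7$. Lemma 8 now gives $6\le5$, a contradiction. ∎

## 5 Conclusion

One regularizer brings Unified Mirror Descent within roughly $\sqrt{\log n}$ of the minimax regret on every learnable set. The UMD property is not needed for this. Its effect appears at a finer scale: for unit balls with minimax rate $n^{1/p}$, it lowers the worst-case cost of fixing the regularizer from about $(\log n)^{1/q}$ to $2^{\Theta(\alpha(n))}$.

### 5.1 Future Work

The lower bounds are witnessed by dual averaging with a constant step size tuned to each horizon. We do not know whether step sizes that depend on the observed losses can avoid them.

Corollary 3 is sharp on finite ranges of horizons. For all horizons at once, a power of $\log\log n$ remains undetermined.

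Finally, our regularizers are defined through suprema over martingales. It would be useful to have computable versions for concrete decision sets.
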